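# Infinite-step replica symmetry breaking and a jamming singularity in the failure phase of SCAD and MCP minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noiseless reconstruction of a Bernoulli–Gaussian signal of density $\rho$ from $\alpha N$ Gaussian measurements, $\rho\le\alpha<1$, by global minimization of the smoothly clipped absolute deviation (SCAD) penalty or the minimax concave penalty (MCP). We work in the failure phase, where the minimum lies below the penalty of the true signal by an amount proportional to $N$. We prove that no finite number of steps of replica symmetry breaking describes the zero-temperature limit anywhere in this phase, and that near-minimizers form trees of every depth. We then prove a singularity of the type predicted for jammed sphere packings. For MCP, and for SCAD with sufficiently large $(a-1)\lambda$, the fraction of components of a global minimizer with $0<|x_i|<t$ is at least $t^{2/3+o(1)}$, as $N\to\infty$ and then $t\to0$. For the other SCAD parameters, every limiting law of the components obeys this bound unless it gives no mass to the strictly concave part of the penalty. The proof rests on a cavity sum rule and uses no Parisi formula. The exact exponent is not determined.

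## 1 Introduction

Compressed sensing seeks a sparse vector $\boldsymbol x_0\in\mathbb R^N$ from $M<N$ linear measurements $\boldsymbol y=A\boldsymbol x_0$ [2]. The usual approach selects one of the many solutions by means of a separable penalty:

$$\min_{\boldsymbol x}\ J(\boldsymbol x)=\sum_{i=1}^NJ(x_i)\quad\text{s.t.}\quad \boldsymbol y=A\boldsymbol x .\tag{1}$$

The choice $J(x)=|x|$ gives a convex program, whose large-$N$ behavior is well understood. SCAD [3] and MCP [4] keep the kink at the origin but become constant for large arguments. This removes the shrinkage of large components, at the price of convexity.

Sakata and Obuchi [5] analyzed (1) for these penalties under the replica symmetric (RS) ansatz, and found the RS solution unstable where reconstruction fails. This region matters because their nonconvexity-control algorithm crosses it on the way to perfect reconstruction. Gu, Sakata and Obuchi [1] therefore moved to one-step replica symmetry breaking (1RSB) and improved the algorithm. However, the complexity they computed was either negative or of the wrong curvature. They suspected that 1RSB is also inexact and that infinitely many steps are needed. The structure of the minimizers was left open.

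We prove that infinitely many steps are needed throughout the failure phase, as defined in (3) below, for Bernoulli–Gaussian signals with $\rho\le\alpha$. We also find that the RS and 1RSB solutions miss a visible feature of the estimator. They predict a positive susceptibility and a bounded density of small nonzero components. For MCP, and for SCAD with large $(a-1)\lambda$, we show that the susceptibility is zero and that

$$\frac1N\#\{i:0<|x_i|<t\}\ \ge\ t^{2/3+\varepsilon}$$

with high probability, for each $\varepsilon>0$ and each sufficiently small fixed $t$. The nonzero components thus pile up at the origin. For the remaining SCAD parameters, the only alternative is that the interval $\lambda<|x|<a\lambda$ is asymptotically empty.

Section 2 gives the formulation, and Section 3 explains why the RS and 1RSB solutions cannot describe the minimizer. Section 4 outlines the derivation and states the results, and Section 5 concludes. The proofs are in Appendices A–D.

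### 1.1 Related work on RSB and jamming

Replica analyses of nonconvex reconstruction include [6, 7] for $\ell_p$ penalties and [8] for the log-sum penalty. Recent work treats asymptotics of nonconvex M-estimators [9] and algorithmic thresholds in empirical risk minimization [10]. Free-energy formulas have also been obtained for nonconvex spin models [11, 12]. Our argument does not use them. For the Sherrington–Kirkpatrick model, infinite-step RSB at zero temperature was deduced from the Parisi formula by Auffinger, Chen and Zeng [13].

The physical picture comes from jamming. Wyart [14] argued that stability of a packing with the minimal number of contacts forces an abundance of small gaps. The replica theory of hard spheres [15] and of the nonconvex perceptron [16] predicts a gap density $t^{-\gamma}$ with $\gamma\approx0.41269$. Closest to our setting, Franz, Sclocchi and Urbani [17] found by replica and numerical methods that a perceptron with a kinked cost is critical throughout a phase. In (1), zero components correspond to contacts and small nonzero components to gaps. Our bound is an integrated form of $\gamma\ge1/3$. We know of no earlier proof of such a singularity in sparse reconstruction.

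## 2 Formulation

### 2.1 Problem setting

The components of $\boldsymbol x_0$ are i.i.d. copies of $X_0\sim P_0=\rho\,\mathcal N(0,\sigma_x^2)+(1-\rho)\delta_0$. The entries of $A$ are i.i.d. $\mathcal N(0,1/N)$, independent of $\boldsymbol x_0$. We assume $M/N\to\alpha$ and $0<\rho\le\alpha<1$. "With high probability" (w.h.p.) refers to $N\to\infty$.

The penalty is even, vanishes at zero, and satisfies

$$J'(x)=\min\{\lambda,\ \kappa(x_+-x)_+\}\quad(x>0),\qquad \kappa=\frac{\lambda}{x_+-x_-}.\tag{2}$$

SCAD has $(x_-,x_+)=(\lambda,a\lambda)$, and MCP has $(x_-,x_+)=(0,a\lambda)$. We call $\mathcal I=\{x_-<|x|<x_+\}$ the *concave zone* and write $J_\infty=\max J$.

Let $J_{\min}$ be the optimal value of (1). **Throughout, we assume the failure condition**

$$\mathbb P(J_{\min}\le e_0N)\to1\quad\text{for some }e_0<\mathbb EJ(X_0).\tag{3}$$

This holds for any penalty parameters when $\rho$ is close enough to $\alpha$. Indeed, let $\rho\ge\alpha-\varepsilon/2$ and adjoin $\varepsilon N$ zero components to the support. Project $J'(\boldsymbol x_0)$, extended by zero, onto the kernel of these columns, and rescale it to a vector $\boldsymbol v$ of length $\sqrt N$. By rotational invariance, $\boldsymbol v$ is a bounded multiple of $J'(\boldsymbol x_0)$ plus an asymptotically Gaussian vector. Hence

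$$J(\boldsymbol x_0-s\boldsymbol v)-J(\boldsymbol x_0)\le N(-c\sqrt\varepsilon\,s+C\varepsilon s+Cs^2)$$

w.h.p., which is negative for small $\varepsilon$ and $s$.

Fix any sequence $\varepsilon_N\ge0$ tending to zero. A *near-minimizer* is a feasible $\boldsymbol x$ with $J(\boldsymbol x)\le J_{\min}+\varepsilon_NN$.

### 2.2 One-dimensional estimator and related quantities

For $\chi>0$, define

$$J^\chi(y)=\min_x\Big\{J(x)+\frac{(x-y)^2}{2\chi}\Big\},\tag{4}$$

and let $\eta^\chi(y)$ be the minimizer, which is unique except at two values of $y$ at most. Put $J^0=J$ and $\eta^0(y)=y$. For $\chi>0$, (2) gives the following properties.

* **(E1)** The map $\eta^\chi$ is odd, nondecreasing and piecewise affine. It vanishes for $|y|<y_c$, where $y_c>0$, has slope at least one for $|y|>y_c$, and equals $y$ for large $|y|$. Hence $d\eta^\chi-\mathbf 1\{\eta^\chi\ne0\}\,dy$ is a nonnegative measure of mass $2y_c$.
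* **(E2)** If $\chi<1/\kappa$, the slope equals $(1-\kappa\chi)^{-1}>1$ on a nonempty open set.
* **(E3)** If $\chi\ge1/\kappa$, a unique minimizer never lies in $\mathcal I$, and $y_c\ge\lambda/\kappa$.

### 2.3 Statistical-mechanical formulation

Put $n=N-M$. The kernel of $A$ has the same law as the range of an $N\times n$ standard Gaussian matrix $G$, with rows $\boldsymbol g_i$. We therefore write feasible points as $\boldsymbol x=\boldsymbol x_0+G\boldsymbol w$. Fix $e_1\in(e_0,\mathbb EJ(X_0))$.

**Lemma 1.** *There are constants $0<r<R$ and $C$ such that, for each $t\in(0,1/2)$, w.h.p. every feasible point with $J(\boldsymbol x)\le e_1N$ satisfies*

$$r\le|\boldsymbol w|\le R,\qquad \frac1N\#\{i:|x_i|\le t\}\le1-\alpha+\frac C{\log(1/t)}.\tag{5}$$

*If $x_+\ge4\mathbb E|X_0|/\alpha$, then $R$ can be chosen to depend only on $\alpha$ and $P_0$.*

In particular, the minimum in (1) is attained w.h.p.

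A *test function* is a smooth, compactly supported $\psi$ with $|\psi|,|\psi'|\le1$. For a large inverse temperature $\beta$, put

$$U=\tilde J+\beta^{-1/2}\psi,$$

where $\tilde J$ is a mollification of $J$ with $\|\tilde J-J\|_\infty\le1/\beta$. The vanishing term in $\psi$ will allow us to reach all near-minimizers.

On the shell $\mathcal W=\{r/2\le|\boldsymbol w|\le2R\}$, consider the Boltzmann distribution with density proportional to

$$\exp\Big\{-\beta\sum_{i=1}^NU(x_i)+N^{2/3}u_0|\boldsymbol w|^2+N^{1/3}\sum_{p\ge1}2^{-p}u_p\,h_p(\boldsymbol w/|\boldsymbol w|)\Big\}.\tag{6}$$

The $h_p$ are independent centered Gaussian fields on the unit sphere, with covariance $(\boldsymbol e\cdot\boldsymbol e')^p$. The last two terms are the usual perturbations of size $o(N)$, and the numbers $u_p\in[1,2]$ are chosen in Appendix A.2. Brackets $\langle\cdot\rangle$ denote averages over independent replicas.

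## 3 Review of the RS and 1RSB results

The RS and 1RSB fixed-point equations of [1, 5] involve a curvature parameter $\Gamma>\kappa$. Put $\chi=1/\Gamma$ and divide the effective field by $\Gamma$. The estimator then becomes $\eta^\chi$, and the equations for $\Gamma$ and the susceptibility combine into

$$\mathbb E\,(\eta^\chi)'(H)=\alpha .\tag{7}$$

Here $H$ is the effective field, including the reweighting at the 1RSB level. Our $\chi$ is the susceptibility of [1] divided by $\alpha$.

The field $H$ has a positive density, so (E1), (E2) and (7) give

$$\mathbb P(\eta^\chi(H)\ne0)<\alpha .$$

These solutions therefore predict more zeros than (5) permits, whatever the Parisi parameter. This does not affect their role as state evolutions of algorithms, but it rules them out as descriptions of the minimizer.

## 4 Derivation outline and results beyond finite-step RSB

### 4.1 Derivation outline

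We first show, without an ansatz, that a version of (7) holds at every level of the true overlap hierarchy. The count of Section 3 then excludes a last level, which gives infinite-step RSB.

At a level of squared distance $\tau$, let $\Lambda(\tau)$ be the accumulated susceptibility. Let $F(t)$ be the fraction of nonzero components smaller than $t$. When $\Lambda(0+)=0$, we prove two estimates, up to arbitrarily small losses in the exponents:

$$F(\sqrt\tau)\gtrsim\Lambda(\tau),\qquad F(\sqrt\tau)\gtrsim\sqrt{\tau/\Lambda(\tau)} .$$

The first holds because the concave zone contributes an excess of order $\Lambda$ to (7), which small nonzero components must offset. The second holds because reweighting compresses the field distribution near the threshold. Its exponent $1/2$ comes from the probability that one of two independent copies of a dual diffusion exceeds the other. Eliminating $\Lambda$ gives $F(t)\gtrsim t^{2/3}$.

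### 4.2 Summary of the cavity formulas

Let $\ell\ge0$ be nonincreasing and integrable on $(0,Q]$, and zero beyond $Q$. It generalizes the Parisi parameter of [1]. With primes denoting derivatives in $y$, consider

$$\partial_\tau V=\tfrac12\big(V''-\ell(\tau)V'^2\big).\tag{8}$$

The effective field $H_\tau$ runs from $\tau=Q$ down to $\tau=0$. In the time variable $q=Q-\tau$, it solves

$$dH=-\ell(\tau)V'(\tau,H)\,dq+dB_q,\qquad H_Q=X_0.\tag{9}$$

For a primitive $\Lambda$ of $\ell$, put

$$\eta_\tau(y)=y-\Lambda(\tau)V'(\tau,y).\tag{10}$$

Let $\mathcal S$ be the support of the measure $-d\ell$. Its points are the levels of the hierarchy.

**Proposition 2.** *Fix a large $\beta$ and a test function. Every sequence of sizes has a subsequence along which $|\boldsymbol w|^2$ converges in probability to some $Q\in[r^2,R^2]$, and the averaged law of $\boldsymbol w^1\cdot\boldsymbol w^2$ converges to a law $\zeta$ on $[0,Q]$. Set*

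$$\ell(\tau)=\beta\zeta([0,Q-\tau]),\qquad\Lambda(\tau)=\int_0^\tau\ell,\qquad V(0,\cdot)=U .$$

*Then the averaged law of one component $x_i$ converges to the law $\nu$ of $H_0$, and*

$$\mathbb E\,\eta_\tau'(H_\tau)=\alpha\qquad(\tau\in\mathcal S).\tag{11}$$

Let $\mathcal O$ be the set of all limits of these triples $(Q,\Lambda,\nu)$ as $\beta\to\infty$, with arbitrary choices of test functions and subsequences. Here $\Lambda$ converges pointwise on $(0,\infty)$ and $\nu$ converges weakly. We call the elements of $\mathcal O$ *zero-temperature order parameters*.

**Lemma 3.** *The set $\mathcal O$ is nonempty and compact. Each element has the form $\Lambda(\tau)=\chi+\int_0^\tau\ell$, with $\chi\ge0$ and $\ell$ as above. Define $V$, $H$ and $\eta_\tau$ by (8)–(10), with $V(0,\cdot)=J^\chi$. Then:*

1. *$V$ is even and nondecreasing in $|y|$, with $|V'|\le\lambda$ and $V''\le1/\Lambda$.*
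2. *The sum rule (11) holds on $\mathcal S\cap(0,Q)$.*
3. *$\nu$ is the law of $X=\eta^\chi(H_0)$, with some choice at ties.*
4. *For $0<t<1/2$,*

$$\nu((-t,t))\le1-\alpha+\frac C{\log(1/t)},\qquad\int J\,d\nu\le e_0 .\tag{12}$$

### 4.3 Results

All three theorems assume the setting of Section 2.1, including (3).

#### 4.3.1 Infinitely many steps of RSB

**Theorem 1.** *The following hold for SCAD and MCP with any parameters.*

1. *For every zero-temperature order parameter, $\ell(\tau)\to\infty$ as $\tau\downarrow0$, so $\mathcal S$ is infinite and accumulates at zero. Moreover, either $\chi=0$ or $\chi\ge1/\kappa$.*
2. *There is a deterministic sequence $d_1>d_2>\cdots$ tending to zero with the following property. For every integer $k$ and $\varepsilon>0$, w.h.p. there are feasible points $\boldsymbol x^u$, $u\in\{1,\dots,k\}^k$, with $J(\boldsymbol x^u)\le J_{\min}+\varepsilon N$ and*

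$$d_{j+1}<|\boldsymbol x^u-\boldsymbol x^v|/\sqrt N<d_j$$

*whenever $u$ and $v$ first differ in position $j$.*

The excluded range $0<\chi<1/\kappa$ is exactly the one in which the solutions of Section 3 lie.

#### 4.3.2 The jamming singularity

**Theorem 2.** *There is a constant $C_0=C_0(\alpha,P_0)$ for which the following holds. Let the penalty be MCP, or SCAD with $(a-1)\lambda\ge C_0$. Then every zero-temperature order parameter has $\chi=0$ and $\Lambda(\tau)/\sqrt\tau\to\infty$ as $\tau\downarrow0$. Moreover, for every $\varepsilon>0$ there is $t_0>0$ such that, for each $t\in(0,t_0)$, w.h.p.*

$$\frac1N\#\{i:0<|x_i|<t\}\ \ge\ t^{2/3+\varepsilon}\tag{13}$$

*for every near-minimizer, and in particular for every global minimizer.*

**Theorem 3.** *For SCAD and MCP with any parameters, there is a deterministic compact set $\mathcal C$ of laws on $\mathbb R$ such that every weak neighborhood of $\mathcal C$ contains, w.h.p., the empirical laws of all near-minimizers. Each $\nu\in\mathcal C$ has $\nu(\{0\})=1-\alpha$ and satisfies*

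$$\nu(\mathcal I)=0\qquad\text{or}\qquad\nu(0<|x|<t)\ge t^{2/3+o(1)}\quad(t\downarrow0).$$

## 5 Conclusion

In the failure phase (3), SCAD and MCP minimization require infinitely many steps of RSB, as Gu, Sakata and Obuchi suspected for SCAD. Under the hypotheses of Theorem 2, the estimator also has a singular distribution of small components. An arbitrarily weak concavity of the penalty is enough to produce it.

Several questions remain. The analogy with [15–17] suggests that the true exponent in (13) is about $0.587$, but our only upper bound is the logarithmic one implied by (5). We have not shown that $\mathcal S$ contains an interval. The constant $C_0$ is not computed, so at the numerical parameters of [1] that satisfy (3), we assert only Theorems 1 and 3. We do not know whether the alternative $\nu(\mathcal I)=0$ occurs for SCAD.

## Appendix A. Cavity approach at finite temperature

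### A.1 Proof of Lemma 1

Work on the event $\|G\|\le3\sqrt N$. Fix a vector $\boldsymbol v$ independent of $G$ and a shell $r\le|\boldsymbol w|\le R$ with $R\ge1$. The shell has a $t$-net with at most $(3R/t)^n$ points.

Suppose that $k\ge n$ components of $\boldsymbol v+G\boldsymbol w$ have modulus at most $t$. At a neighboring net point, these components have Euclidean norm at most $4t\sqrt N$. For a fixed net point and index set, the Gaussian density bound shows that this has probability at most $(Ct/r)^k$. A union bound gives $C_1^Nt^{k-n}$. Thus, w.h.p. and uniformly on the shell,

$$\frac1N\#\{i:|v_i+\boldsymbol g_i\cdot\boldsymbol w|\le t\}\le1-\alpha+\frac C{\log(1/t)}.\tag{A1}$$

Now let $J(\boldsymbol x)\le e_1N$. The bound $|J(\boldsymbol x)-J(\boldsymbol x_0)|\le3\lambda N|\boldsymbol w|$ gives $|\boldsymbol w|\ge r$.

Since $e_1<\alpha J_\infty$, there is $d>0$ such that at most $(\alpha-2d)N$ components have $|x_i|\ge K:=x_+$. Discard at most $dN$ further indices on which $|x_{0i}|$ exceeds a large constant. This leaves $(1-\alpha+d)N$ indices with $|\boldsymbol g_i\cdot\boldsymbol w|\le K'$. Applying (A1) with $\boldsymbol v=0$ to $\boldsymbol w/|\boldsymbol w|$ gives $|\boldsymbol w|\le R$. Applying it with $\boldsymbol v=\boldsymbol x_0$ then gives (5).

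Finally, $\frac\lambda2\min(|x|,x_+)\le J(x)\le\lambda|x|$. If $x_+\ge4\mathbb E|X_0|/\alpha$, we may therefore take $K=4\mathbb E|X_0|/\alpha$ and $d=\alpha/4$. ∎

### A.2 The cavity representation

For a bounded function $W$, put

$$m(W)=\min_{\boldsymbol w\in\mathcal W}\frac1N\sum_iW(x_i).$$

Replacing one pair $(x_{0i},\boldsymbol g_i)$ changes $m(W)$ by $O(1/N)$, so it concentrates around its mean.

The suprema of the perturbation in (6) and of its gradient have expectation $O(N^{5/6})$. Comparison with a ball of radius $1/\beta$ near a minimizer shows that, w.h.p., all but an exponentially small part of the Boltzmann mass satisfies

$$\frac1N\sum_iU(x_i)\le m(U)+\frac{C\log\beta}\beta .\tag{A2}$$

Such points have $J(\boldsymbol x)\le J_{\min}+CN\beta^{-1/2}$, so Lemma 1 applies to them.

Let $\langle\cdot\rangle_-$ denote the system without the $N$th term of (6). Its density relative to the full system is bounded above and below. We use three standard results.

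**Ghirlanda–Guerra identities** [19, Theorem 3.2 and Lemma 3.3]. Suppose that the Gaussian perturbation has strength $s_N\to\infty$, and that $\mathbb E|\log Z-\mathbb E\log Z|=o(s_N^2)$ uniformly in its coefficients. Then the overlaps of the unit vectors satisfy these identities asymptotically, on average over the coefficients.

Here $s_N=N^{1/3}$, and the fluctuation is $O(\sqrt N)$ by bounded differences and Gaussian concentration. The convexity argument of that theorem also applies to $u_0$, because $N^{2/3}\gg\sqrt N$, and gives concentration of $|\boldsymbol w|^2$. We fix deterministic coefficients, depending on $N$, $\beta$ and $\psi$, for which both conclusions hold for $\langle\cdot\rangle_-$.

**Ultrametricity** [18; 19, Chapter 2]. A limiting overlap array satisfying these identities is nonnegative. Its law is that of the Ruelle probability cascade with the same one-overlap law $\zeta$. Rounding the overlaps monotonically to finitely many values gives a finite cascade.

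**Reweighting of a cascade** [19, Theorems 1.4 and 4.4; 20]. Suppose that the overlap array converges to such a cascade, with self-overlap $Q$. For continuous $\varphi$, and continuous $g$ of at most linear growth,

$$\mathbb E\frac{\big\langle\varphi(\boldsymbol w^1\!\cdot\boldsymbol w^2)\,g(x_N^1,x_N^2)\,e^{-\beta U(x_N^1)-\beta U(x_N^2)}\big\rangle_-}{\langle e^{-\beta U(x_N)}\rangle_-^2}\longrightarrow\int\varphi(q)\,\mathbb E\,g(H_0^1,H_0^2)\,\zeta(dq).\tag{A3}$$

Here $H^1$ and $H^2$ solve (9), coincide until time $q$, and use independent noises afterwards. For finite cascades, this is the usual tilting formula written as a diffusion. The general case follows by continuity in $\zeta$.

The left side of (A3) is an average in the full system. This proves all of Proposition 2 except (11).

### A.3 The sum rule

Let $\theta$ be a smooth cutoff supported in $(r/2,2R)$ and equal to one on $[r,R]$. For smooth $\varphi$, integrate by parts in $\boldsymbol w^1$ against the vector field

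$$\theta(|\boldsymbol w^1|)\,\varphi(\boldsymbol w^1\cdot\boldsymbol w^2)\,(\boldsymbol w^1-\boldsymbol w^2).$$

Its divergence is $n\theta\varphi+O(1)$. The perturbation contributes $o(N)$, and $\theta=1$ with probability tending to one. By symmetry among the rows,

$$(1-\alpha)\,\mathbb E\langle\varphi\rangle=\beta\,\mathbb E\big\langle\varphi\,U'(x_N^1)(x_N^1-x_N^2)\big\rangle+o(1).$$

Let $D(\tau)=\mathbb E[U'(H_0^1)(H_0^1-H_0^2)]$ for copies that separate at level $\tau$. By (A3) and continuity,

$$\beta D(\tau)=1-\alpha\qquad(\tau\in\mathcal S).\tag{A4}$$

Since $D(0)=0$, this also shows that $0\notin\mathcal S$ at finite temperature.

Along (9), Itô's formula gives

$$dV'=V''dB,\qquad d\eta_\tau=(1-\Lambda V'')\,dB,\qquad dV''=\ell V''^2dq+V'''dB.\tag{A5}$$

The first two martingales end at $U'(H_0)$ and $H_0$. Therefore

$$\frac{dD}{d\tau}=\mathbb E[V''(1-\Lambda V'')],\qquad\frac d{d\tau}\big(\Lambda\,\mathbb EV''\big)=\ell\,\frac{dD}{d\tau}.$$

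Integrating and using the definition of $\ell$,

$$\Lambda(\tau)\,\mathbb EV''(\tau,H_\tau)=\beta\int D\big(\min(\tau,Q-q)\big)\,\zeta(dq).$$

For $\tau\in\mathcal S$, the argument of $D$ lies in $\mathcal S$. The right side is then $1-\alpha$ by (A4), which is (11). ∎

We also note that $\eta_\tau(y)=\mathbb E[H_0\mid H_\tau=y]$ is nondecreasing, because the flow of (9) preserves order. Hence $V''\le1/\Lambda$.

## Appendix B. Zero-temperature limit

### B.1 Proof of Lemma 3

The rescaling follows the approach of [22]. We use the control representation [21]

$$V(\tau,y)=\inf_v\ \mathbb E\Big[U\Big(y-\int_0^\tau\ell v+B_\tau\Big)+\frac12\int_0^\tau\ell v^2\Big].\tag{B1}$$

Controls are adapted as $\tau$ decreases, and the optimal one is $v=V'(\cdot,H)$. The solution inherits the Lipschitz constant of its initial datum. It depends continuously, in the supremum norm, on that datum and on $\ell\in L^1$. Removing the noise in (B1) gives

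$$\|V(\tau,\cdot)-J^{\Lambda(\tau)}\|_\infty\le\lambda\sqrt\tau+\|U-J\|_\infty.\tag{B2}$$

*Compactness.* Lemma 1 gives the first bound in (12) already at finite $\beta$. Thus $\mathbb EV(Q,X_0)\ge\mathbb EU(H_0)\ge c>0$ for large $\beta$.

In (B1), use zero control until level $s$, followed by the constant control that cancels the position reached there. This gives

$$c\le\|U-J\|_\infty+\lambda\sqrt s+\frac{\mathbb EX_0^2+R^2}{2\Lambda(s)}.$$

For small fixed $s$, this bounds $\Lambda(s)$, and concavity then bounds $\Lambda(Q)$. The laws $\nu$ are consequently tight. Helly's theorem shows that $\mathcal O$ is nonempty and compact, and that the limits have the stated form. The bounds (12) pass to the limit.

*The equations.* Index an approximating sequence by $k$. We have $\ell_k(\tau)\le C/\tau$ and $|V_k'|\le\lambda+o(1)$. Parabolic regularity therefore bounds all spatial derivatives of $V_k$ away from $\tau=0$. By (B2), $V_k$ and its derivatives converge there to the solution with initial datum $J^\chi$. The diffusions converge there as well.

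Each point of $\mathcal S\cap(0,Q)$ is a limit of points of $\mathcal S_k$, which proves statement 2. The bounds in statement 1 pass to the limit. Evenness follows from uniqueness, and monotonicity in $|y|$ follows from the maximum principle for $V'$ on the half-line.

*The law $\nu$.* The limit $H_0$ exists because $\ell$ is integrable. Write $X_k=H_0^k$, and let $\Delta B$ be the Brownian increment after level $\tau$. If $\chi=0$, the bound $|X_k-H_\tau^k|\le C\Lambda_k(\tau)+|\Delta B|$ proves statement 3.

If $\chi>0$, then (B1) and the Cauchy–Schwarz inequality give

$$\mathbb EV_k(\tau,H_\tau^k)\ge\mathbb E\Big[U_k(X_k)+\frac{(X_k-H_\tau^k-\Delta B)^2}{2\Lambda_k(\tau)}\Big].$$

Take joint limits as $k\to\infty$ and then $\tau\to0$. We obtain a coupling with

$$\mathbb EJ^\chi(H_0)\ge\mathbb E\big[J(X)+(X-H_0)^2/(2\chi)\big].$$

Hence $X$ is almost surely a minimizer in (4). ∎

### B.2 The function $\ell$ is unbounded

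Suppose that $\ell\le K$. Let $\tau_k=\sup\{\tau:\ell_k(\tau)>K+1\}$. Then $\tau_k\in\mathcal S_k$, $\tau_k\to0$ and $\Lambda_k(\tau_k)\to\chi$.

Until level $\tau_k$, the diffusions have uniformly bounded drift. Their densities $f_k$ at that level are therefore uniformly Hölder continuous and locally bounded below [23]. They converge locally uniformly to a positive continuous density $f_0$ of $H_0$.

By (B2), the convex functions $y^2/2-\Lambda_k(\tau_k)V_k(\tau_k,y)$ converge to $y^2/2-\chi J^\chi(y)$. Their second derivatives thus converge vaguely to $d\eta^\chi$. The sum rule gives

$$\alpha=\int f_k\,d\eta^k_{\tau_k},\qquad\text{and hence}\qquad\alpha\ge\int f_0\,d\eta^\chi .$$

If $\chi=0$, the last integral equals one. If $\chi>0$, (E1) shows that it is strictly greater than $\mathbb P(X\ne0)$, which is at least $\alpha$ by (12). Both cases are impossible.

Thus $\ell$ is unbounded, and $\Lambda$ is not affine on any interval $(0,\tau)$. Being non-affine on a given compact subinterval is an open condition. Compactness of $\mathcal O$ yields a uniform version:

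$$\text{for each }\tau>0\text{ there is }\tau'>0\text{ such that }\mathcal S\cap(\tau',\tau)\ne\emptyset\text{ throughout }\mathcal O.\tag{B3}$$

### B.3 Positive susceptibility

Suppose that $\chi>0$. Run (9) from $y<y'$ at level $\tau$, with the same noise. Since $V''\le1/\Lambda$,

$$H_0(y')-H_0(y)\ge\frac\chi{\Lambda(\tau)}(y'-y).$$

As $H_\tau$ has a density for $0<\tau<Q$, it follows that $H_0$ has no atoms. By (A5) and (B2), $\eta_\tau(y)=\mathbb E\eta^\chi(H_0(y))$ for almost every $y$. Fatou's lemma, applied to difference quotients, gives

$$\mathbb E\eta_\tau'(H_\tau)\ge\frac\chi{\Lambda(\tau)}\,\mathbb E(\eta^\chi)'(H_0),$$

where the last derivative is taken pointwise. Letting $\tau\to0$ in $\mathcal S$, we obtain

$$\alpha\ge\mathbb E(\eta^\chi)'(H_0)\ge\mathbb P(X\ne0)\ge\alpha.\tag{B4}$$

The law of $H_0$ has full support. Indeed, $H_\tau$ has a positive density, and $|H_0-H_\tau|\le\lambda\int_0^\tau\ell+|\Delta B|$. Equality in (B4) therefore excludes (E2). By (E3),

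$$\chi>0\quad\Longrightarrow\quad\chi\ge1/\kappa,\quad\nu(\mathcal I)=0,\quad\nu(\{0\})=1-\alpha.\tag{B5}$$

This completes the proof of Theorem 1(1).

For MCP, (B5) would give $\int J\,d\nu=\alpha J_\infty>e_0$, contrary to (12).

For SCAD, the drift in (9) points toward zero, so $\mathbb EH_0^2\le\mathbb EX_0^2+R^2$. Then (E3) and (B5) would give

$$\alpha\le\mathbb P\big(|H_0|\ge(a-1)\lambda\big)\le\frac{\mathbb EX_0^2+R^2}{(a-1)^2\lambda^2}.$$

By the last assertion of Lemma 1, this is false once $(a-1)\lambda\ge C_0(\alpha,P_0)$. Hence $\chi=0$ throughout $\mathcal O$ under the hypotheses of Theorem 2.

## Appendix C. Small components at zero susceptibility

Write $F(t)=\nu(0<|x|<t)$.

**Proposition 4.** *Let $\mathcal O_0\subset\mathcal O$ be compact, with $\chi=0$ throughout. Then each element has $\nu(\{0\})=1-\alpha$ and $\Lambda(\tau)/\sqrt\tau\to\infty$. For every $\varepsilon>0$, we have $F(t)\ge t^{2/3+\varepsilon}$ for all sufficiently small $t$, uniformly on $\mathcal O_0$.*

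All constants in this appendix are uniform on $\mathcal O_0$, and $X=H_0$. By Dini's theorem, $\Lambda(\tau)\to0$ uniformly. Choose $\tau_0\le r^2/2$ with

$$\Lambda(\tau_0)\le\min\{1/(8\kappa),\ 1/(2\lambda)\}.$$

All levels below are at most $\tau_0$. Concavity and compactness give

$$\Lambda(\tau)\ge c\tau,\qquad\ell(\tau)\le\Lambda(\tau)/\tau.\tag{C1}$$

Fix $\delta\in(0,1/20)$, and put $L_\tau=\lambda\Lambda(\tau)$ and $t_\tau=\tau^{1/2-\delta}$. The meaning of "small $\tau$" may depend on $\delta$.

### C.1 Shape of the effective estimator

We claim that

$$-2\kappa\le V''\le1/\Lambda,\qquad V''(\tau,y')\le V''(\tau,y)+2\kappa\quad(|y|\le|y'|),\tag{C2}$$

$$\int_{|y|>L_\tau+t_\tau}(V'')_+\,dy\le2\lambda\,\mathbb P(|B_\tau|>t_\tau)=o(\tau).\tag{C3}$$

To prove these bounds, truncate $\ell$ and convolve $J$ with a narrow, smooth, even, unimodal kernel $k$. The bounds then pass to the limit by the continuity noted after (B1). The function $u=V''$ solves

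$$\partial_\tau u=\tfrac12u''-\ell V'u'-\ell u^2=\tfrac12u''-(\ell V'u)',\qquad u(0,\cdot)=2\lambda k-\kappa\,k*\mathbf 1_{\mathcal I}.$$

Comparison with spatially constant solutions gives $-\kappa/(1-\kappa\Lambda)\le u\le1/\Lambda$.

Next consider $u(y')-u(y)$ on $\{|y|\le|y'|\}$. It vanishes on the boundary and is initially at most $\kappa$. It solves a linear parabolic equation in $(y,y')$ with zeroth-order coefficient $-\ell(u(y)+u(y'))\le4\kappa\ell$. The maximum principle bounds it by $\kappa e^{4\kappa\Lambda}\le2\kappa$.

Finally, the divergence form shows that $u$ is at most $2\lambda$ times the density of a diffusion with drift $\ell V'$ and initial density $k$. The drift moves this diffusion by at most $L_\tau$. This gives (C3).

By (C2), $0\le\eta_\tau'\le2$. Hence (A5) shows that, given $H_\tau=y$,

$$X-\eta_\tau(y)\text{ is centered and sub-Gaussian with variance parameter }4\tau.\tag{C4}$$

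By (B2) and (C2), $V'(\tau,\cdot)\to J'$ locally uniformly away from zero. We deduce that, for small $\tau$,

$$\eta_\tau(L_\tau+t_\tau)\le2t_\tau.\tag{C5}$$

Indeed, call the left side $x$, and suppose that $x\ge t_\tau$. Starting from $L_\tau+t_\tau$, we have $x/2\le X\le3x/2$ except with probability $o(\tau)$. The bounded martingale $V'$ ends at $J'(X)$ on this event. Thus $V'(\tau,L_\tau+t_\tau)\ge\lambda-2\kappa x-o(\tau)$. Substitution in (10) gives $t_\tau\ge3x/4-o(\tau)$, which proves (C5).

### C.2 The density and the dual diffusion

Let $f(\tau,\cdot)$ be the density of $H_\tau$, which is even. The Gaussian bounds for diffusions with bounded drift [23] give $ce^{-Cy^2}\le f(\tau_0,y)\le C$.

Define a diffusion running toward *increasing* levels:

$$dZ_s^y=\ell(s)V'(s,Z_s^y)\,ds+dB_s,\qquad Z_\tau^y=y.$$

The Feynman–Kac formula for the forward equation of $H$ gives, for any stopping time $T\in[\tau,\tau_0]$,

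$$f(\tau,y)=\mathbb E\Big[f(T,Z_T^y)\exp\int_\tau^T\ell(s)V''(s,Z_s^y)\,ds\Big].\tag{C6}$$

We also have the duality relation of Siegmund [24],

$$\mathbb P(H_\tau\le y\mid H_s=z)=\mathbb P(Z_s^y\ge z).\tag{C7}$$

Both sides solve $\partial_sp=\frac12p''-\ell V'p'$ in $z$, with initial value $\mathbf 1\{z\le y\}$.

Taking $T=\tau_0$ in (C6) and using (C2) gives

$$f(\tau,y)\le C/\Lambda(\tau),\qquad f(\tau,y)\ge c\ \text{ on any fixed bounded set}.\tag{C8}$$

We next show that $f$ is decreasing near the origin, up to a constant factor. Averaging (C2) over $y\in[0,1]$ gives $V''\le\lambda+2\kappa$ outside $(-1,1)$. Start (C6) at $y=2$, and stop on reaching $1$ or at level $\tau_0$. The drift moves the path by at most $1/2$, so $\mathbb ET^{-1}\le C$. By (C1) and (C8), $f(\tau,2)\le C$ for all $\tau\le\tau_0$.

For $0\le y\le y'\le2$, couple the reflected diffusions so that $|Z^y|\le|Z^{y'}|$. Stop when $|Z^{y'}|=2$ or at level $\tau_0$. The terminal density in (C6) is at most $C$ for $Z^{y'}$ and at least $c$ for $Z^y$. By (C2), the exponential weight of $Z^{y'}$ is at most a constant times that of $Z^y$. Hence $f(\tau,y')\le Cf(\tau,y)$.

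Compare the intervals $(t/2,t')$ and $[t/4,t/2]$, and let $\tau\to0$. We obtain

$$F(t')/t'\le C\,F(t)/t\qquad(0<t\le t'\le1).\tag{C9}$$

### C.3 The first lower bound

Let $\tau\in\mathcal S$ be small. The sum rule reads $1-\alpha=\Lambda\int fV''$. We bound three contributions to this integral.

On $|y|\le L_\tau+t_\tau$, use $\Lambda V''\le1$. Outside this interval, the positive part contributes $o(\tau)$, by (C3) and (C8). On a fixed interval $[y_1,y_2]\subset(x_-,x_+)$, the negative part of $V''$ has mass at least

$$V'(\tau,y_1)-V'(\tau,y_2)\longrightarrow\kappa(y_2-y_1),$$

and $f\ge c$ there. Using also (C4) and (C5), we get

$$1-\alpha\le\mathbb P(|H_\tau|\le L_\tau+t_\tau)-c\Lambda(\tau)+o(\tau)\le\mathbb P(|X|<3t_\tau)-c\Lambda(\tau)+o(\tau).$$

Letting $\tau\to0$ in $\mathcal S$ and using (12) gives $\nu(\{0\})=1-\alpha$. By (C1), it follows that $F(3t_\tau)\ge c\Lambda(\tau)$ for small $\tau\in\mathcal S$.

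For small $\tau\notin\mathcal S$, let $\tau_1<\tau<\tau_2$ be its neighbors in $\mathcal S$. By (B3), both are positive and uniformly small. Since $\Lambda$ is concave, and affine between them,

$$\Lambda(\tau)\le\Lambda(\tau_1)+\frac\tau{\tau_2}\Lambda(\tau_2)\le CF(3t_{\tau_1})+C\frac{t_\tau}{t_{\tau_2}}F(3t_{\tau_2}).$$

Monotonicity of $F$ and (C9) now give, for all small $\tau$,

$$F(3t_\tau)\ge c\Lambda(\tau).\tag{C10}$$

We record one more consequence. Put $\omega(s)=\mathbb P(X\ne0\mid H_s=0)$. Coupling the reflected processes gives $\mathbb P(X\ne0\mid H_s=y)\ge\omega(s)$ for every $y$. Hence

$$F(t)\ge\omega(s)(1-\alpha)-2\,\mathbb P(|X-H_s|\ge t/2).$$

The last probability tends uniformly to zero with $s$, while $F(t)\le C/\log(1/t)$. Therefore

$$\omega(s)\to0\quad\text{uniformly as }s\downarrow0.\tag{C11}$$

Since $\omega(s)\ge\mathbb P(|B_s|>L_s)$, this proves $\Lambda(s)/\sqrt s\to\infty$.

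### C.4 The second lower bound

**An interval that produces small nonzero components.** Define

$$y_\tau=\inf\{y\ge0:\eta_\tau'(y)\ge\delta\},\qquad\mathcal Y=[\,y_\tau+\delta\sqrt\tau,\ y_\tau+2\delta\sqrt\tau\,].$$

The point $y_\tau$ is finite because $\eta_\tau(y)\ge y-L_\tau$. If $y_\tau>L_\tau+t_\tau$, then (C5) gives

$$y_\tau-L_\tau\le\eta_\tau(y_\tau)\le2t_\tau+\delta(y_\tau-L_\tau).$$

In either case $\eta_\tau(y_\tau)\le4t_\tau$, and so $\eta_\tau\le5t_\tau$ on $\mathcal Y$.

By (C2), $\eta_\tau'\ge\delta/2$ beyond $y_\tau$ for small $\tau$. Thus $\eta_\tau(y)\ge\delta^2\sqrt\tau/2$ for $y\ge\min\mathcal Y$. Cantelli's inequality and (C4) give a constant $p_\delta>0$ such that

$$\begin{aligned}\mathbb P(X>0\mid H_\tau=y)&\ge p_\delta&&(y\ge\min\mathcal Y),\\ \mathbb P(0<X<6t_\tau\mid H_\tau=y)&\ge p_\delta/2&&(y\in\mathcal Y).\end{aligned}\tag{C12}$$

**The curvature seen by the dual diffusion.** Fix $y\in\mathcal Y$. By (C11), choose $s_\delta\le\tau_0$ such that $\omega(s)\le\delta p_\delta$ and $6\kappa\Lambda(s)\le\delta$ for $s\le s_\delta$. Let $2\tau\le s\le s_\delta$.

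Put $b=\Lambda V''$. By (A5), its drift along $H$ is $-\ell V''(1-b)\le4\kappa\ell$. At level $\tau$, we have $b\ge1-\delta$ on $(-y_\tau,y_\tau)$, and $b\ge-2\kappa\Lambda(\tau)$ everywhere. Consequently,

$$b(s,z)\ge(1-\delta)\,p(z)-\delta,\qquad p(z):=\mathbb P(|H_\tau|<y_\tau\mid H_s=z).\tag{C13}$$

By (C7) and symmetry,

$$p(z)=\mathbb P(Z_s^{y_\tau}\ge z)-\mathbb P(-Z_s^{y_\tau}\ge z).$$

The laws of $Z_s^y$ and $Z_s^{y_\tau}$ are within $2\delta$ in total variation. To see this, note from (C1) and (C2) that the drift is $1/\tau$-Lipschitz on $[\tau,2\tau]$. Removing the initial displacement linearly over this interval changes the drift by at most $4\delta/\sqrt\tau$. Girsanov's formula bounds the relative entropy by $8\delta^2$, and Pinsker's inequality applies.

Moreover, (C7) and (C12) give

$$\mathbb P(Z_s^y\le0)=\mathbb P(H_\tau>y\mid H_s=0)\le\omega(s)/p_\delta\le\delta .$$

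If $Z$ and $\hat Z$ are independent copies of $Z_s^y$, we conclude that

$$\mathbb E\,p(Z)\ge\mathbb P(\hat Z\ge Z)-\mathbb P(\hat Z+Z\le0)-4\delta\ge\tfrac12-6\delta .$$

Substituting in (C13) yields

$$\mathbb E\,b(s,Z_s^y)\ge\tfrac12-8\delta.\tag{C14}$$

**The density on $\mathcal Y$.** Apply Jensen's inequality to (C6) with $T=\tau_0$. Use (C14) on $[2\tau,s_\delta]$, and $V''\ge-2\kappa$ elsewhere. This gives

$$\log f(\tau,y)\ge-C+\big(\tfrac12-8\delta\big)\int_{2\tau}^{s_\delta}\frac{\ell(s)}{\Lambda(s)}\,ds\ge-C_\delta+\big(\tfrac12-8\delta\big)\log\frac1{\Lambda(\tau)}.$$

Integrating over $\mathcal Y$ and using (C12), we obtain

$$F(6t_\tau)\ge c_\delta\sqrt\tau\,\Lambda(\tau)^{-1/2+8\delta}.\tag{C15}$$

By (C10), $\Lambda(\tau)\le CF(6t_\tau)$. Inserting this into (C15) gives

$$F(6\tau^{1/2-\delta})\ge c_\delta'\,\tau^{1/(3-16\delta)}.$$

Since $\delta$ is arbitrary, Proposition 4 follows. ∎

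## Appendix D. From the order parameter to the minimizers

### D.1 Proof of Theorems 2 and 3

Let $\mathcal C$ be the set of mixtures $\int\nu\,d\pi$, where $\pi$ ranges over probability measures on $\mathcal O$. This set is compact and convex.

Fix a test function and write $\bar\psi(\boldsymbol x)=N^{-1}\sum_i\psi(x_i)$. By Lemma 1, w.h.p. every near-minimizer satisfies

$$m(U)\le m(J)+\varepsilon_N+\beta^{-1}+\beta^{-1/2}\bar\psi(\boldsymbol x).$$

On the other hand, (A2) gives

$$\mathbb Em(J)+\beta^{-1/2}\,\mathbb E\langle\bar\psi\rangle\le\mathbb Em(U)+\frac{C\log\beta}\beta+o(1).$$

Both minima concentrate. Hence, w.h.p. and for all near-minimizers,

$$\bar\psi(\boldsymbol x)\ge\mathbb E\langle\bar\psi\rangle-C\beta^{-1/2}\log\beta .$$

Taking $\beta$ large, the definition of $\mathcal O$ shows that, for every $\varepsilon>0$, w.h.p.

$$\bar\psi(\boldsymbol x)\ge\min_{\nu\in\mathcal C}\int\psi\,d\nu-\varepsilon.\tag{D1}$$

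By Lemma 1, the empirical laws have bounded second moments w.h.p., so they lie in a fixed weakly compact set. Any law in this set outside $\mathcal C$ is strictly separated from $\mathcal C$ by a bounded continuous function. By tightness and rescaling, this can be taken to be a test function. Finitely many test functions suffice outside a given open neighborhood of $\mathcal C$. Thus (D1) proves the first assertion of Theorem 3.

By (B5) and Proposition 4, each law in $\mathcal C$ has mass $1-\alpha$ at zero. If a mixture charges $\mathcal I$, then (B5) shows that $\pi(\chi=0)>0$. Apply Proposition 4 to each singleton in this set, with $\varepsilon/2$ in place of $\varepsilon$. Fatou's lemma gives $F(t)/t^{2/3+\varepsilon}\to\infty$ for the mixture. This proves Theorem 3.

Under the hypotheses of Theorem 2, Appendix B.3 allows us to take $\mathcal O_0=\mathcal O$. For small $t$, the set $\{\nu:F(t)>t^{2/3+\varepsilon}\}$ then contains $\mathcal C$. It is weakly open, because $\{0<|x|<t\}$ is open. This proves (13), and the other assertions of Theorem 2 have already been shown. ∎

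### D.2 Proof of Theorem 1(2)

Since $n/N\to1-\alpha<1$, there is $c>0$ such that, w.h.p.,

$$c|\boldsymbol w|\le|G\boldsymbol w|/\sqrt N\le3|\boldsymbol w|\quad\text{for all }\boldsymbol w .$$

By (B3), choose intervals $I_j=(\tau_j',\tau_j)$, tending to zero, that meet $\mathcal S$ throughout $\mathcal O$ and satisfy $9\tau_{j+1}<c^2\tau_j'$. Put $d_j=3\sqrt{2\tau_j}$.

Call $(\boldsymbol w^u)_{u\in\{1,\dots,k\}^k}\subset\mathcal W$ a *tree* if $|\boldsymbol w^u-\boldsymbol w^v|^2/2\in I_j$ whenever $u$ and $v$ first differ in position $j$. The corresponding feasible points have the required distances. Let $m_{\rm tree}$ be the infimum over trees of $\max_uJ(\boldsymbol x^u)/N$.

Take $\psi=0$ and $\beta$ large. By the definition of $\mathcal O$, every limit in Proposition 2 then has a level in each of $I_1,\dots,I_k$. All weights of a finite cascade are positive. Therefore, along any subsequence on which the overlap array converges, $k^k$ replicas form a tree with probability bounded away from zero. By (A2), for large enough $\beta$,

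$$m_{\rm tree}-m(J)\le\varepsilon/2$$

with probability bounded away from zero.

Replacing one pair $(x_{0i},\boldsymbol g_i)$ changes this difference by at most $2J_\infty/N$, so it concentrates around its mean. It is therefore less than $\varepsilon$ w.h.p. Every sequence of sizes contains such a subsequence, and $Nm(J)=J_{\min}$ w.h.p. This proves the claim. ∎
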